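\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}

\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\D{\mathbb{D}}
\def\E{\mathbb{E}}
\def\I{\mathbf{1}}
\def\ow{\overline{w}}
\def\uB{{\rm \underline{B}}}

\title{Average-Cost MDPs with Discontinuous Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a Markov decision process with Borel state and action spaces, nonnegative costs, and a finite optimal average cost at some state. Feinberg and Kasyanov obtained average-cost optimal policies from three hypotheses: setwise continuity of the transition probabilities, inf-compactness of the costs in the action, and finiteness of the lower limit of the relative discounted value functions. We keep the third hypothesis and examine the other two. If the costs are bounded, or if a Lyapunov-type drift condition holds, then both can be deleted: the optimal average cost is constant, equals the vanishing discount limit, and is attained by a randomized policy. This is so although the optimality inequality may have no solution and every nonrandomized policy may be suboptimal. For arbitrary nonnegative costs, we replace the two hypotheses with a strictly weaker one-step condition that still yields the optimality inequality and a universally measurable stationary optimal policy. This condition cannot be weakened state by state: any data at one state that violate it can be completed to a model that satisfies the third hypothesis and has no stationary optimal policy.
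\\
\textbf{Keywords} Markov decision process, average cost per unit time, vanishing discount, randomized policy, optimality inequality
\end{abstract}

\section{Introduction}
This paper is about the role of continuity and compactness in the vanishing discount approach to Markov Decision Processes (MDPs) with average costs. Let $v_\alpha$ be the optimal $\alpha$-discounted cost, and let $u_\alpha=v_\alpha-\inf_x v_\alpha(x).$ After the work of Sennott \cite{Se} on countable models, Sch\"al \cite{Sch} derived the average-cost optimality inequality, and with it a stationary optimal policy, from Assumption~B: $\sup_\alpha u_\alpha(x)<+\infty$ for each state $x.$ His action sets are compact, and his transition probabilities are weakly or setwise continuous. Hern\'andez-Lerma \cite{HL} admitted noncompact action sets in the setwise case. Feinberg, Kasyanov, and Zadoianchuk \cite{FKZ} did so in the weak case, and they needed only Assumption~$\uB$: $\liminf_{\alpha\uparrow1}u_\alpha(x)<+\infty$ for each $x.$ Our starting point is the theorem of Feinberg and Kasyanov \cite[Theorem~3.3]{FK}. It combines Assumption~$\uB$ with Assumption~${\rm S}^*,$ under which the cost is inf-compact and the transition probability is setwise continuous in the action. It concludes that the optimal average cost is constant, is determined by the discounted values, and is attained by a stationary policy. Further conditions for weakly and setwise continuous models are given in \cite{FKP}.

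The closest work without continuity is due to Yu \cite{Yu20}. She proves the optimality inequality when the transition probabilities of nearly optimal actions are majorized by a finite measure and satisfy a uniform integrability condition. This gives Markov optimal and stationary $\varepsilon$-optimal policies. Each of the results above restricts the set of transition probabilities available at a state, so that a limit can be moved inside the optimality operator.

Our first result, Theorem~\ref{th:main}, needs no compactness, continuity, or majorization. Under Assumption~$\uB,$ if the costs are bounded or the drift Assumption~D holds, then the optimal average cost is the constant $\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha(x),$ and an optimal policy exists. This cannot be proved through the optimality inequality, which may have no solution. The policy runs nearly optimal discounted policies for random periods of time. Changing the discount factor during play is an old device; see, e.g., \cite{MN}. It is also known that randomization can help under the average cost criterion; see \cite[Chapter~7]{DY} and \cite[Remark~3.1(b)]{Yu21}. The new step is Theorem~\ref{th:restart}. It spreads the switching times so widely that, at any given large time, the system is unlikely to be still paying for a switch.

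We then determine how much of Assumption~${\rm S}^*$ is needed for stationarity. Theorem~\ref{th:stat} extends \cite[Theorem~3.3]{FK}, for arbitrary nonnegative costs, to the strictly weaker Assumption~O, which concerns only one-step problems and refers to no topology. Theorem~\ref{th:converse} shows that Assumption~O cannot be relaxed even at one state. Between these two results lies Theorem~\ref{th:markov}: under Assumption~$\uB,$ bounded costs and uniformly countably additive transition probabilities give a nonrandomized Markov optimal policy. Policies in this paper are universally measurable, and under Assumption~${\rm S}^*$ we recover the Borel policies of \cite{FK}. Section~\ref{s:ex} also shows that Theorem~\ref{th:main} becomes false if randomization is forbidden or Assumption~D is omitted.

\section{Randomized Restarts and Attained Minima}\label{s:tools}
This section contains two theorems that do not involve MDPs. We write $\N=\{1,2,\ldots\},$ $\R_+=[0,+\infty),$ and $f\wedge g=\min\{f,g\}.$

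In the first theorem, $P_H(\,\cdot\,|y)$ should be read as the distribution of the state at the end of a period of length $H$ that starts at $y.$ The quantity $r_T(z)$ bounds the part of the price of a restart at $z$ that can be incurred within $T$ steps. No integrability is required of the full price $k.$

\begin{theorem}\label{th:restart} {\rm (Randomized restarts).}
Let $P_1,P_2,\ldots$ be transition probabilities on a measurable space $\Y,$ let $b\in\R_+,$ and let $k,V:\Y\to\R_+$ be measurable functions such that
\[
\Lambda(y):=\sup_{H\in\N}\frac1H\int_\Y V(z)P_H(dz|y)<+\infty,\qquad y\in\Y.
\]
Put $r_T:=k\wedge(bT+V).$ Then there are transition probabilities $p_0,p_1,\ldots$ from $\Y$ to $\N$ with the following property. Let $y_0\in\Y,$ and let $H_0,y_1,H_1,y_2,\ldots$ be drawn in this order, $H_n$ from $p_n(\,\cdot\,|y_n)$ and $y_{n+1}$ from $P_{H_n}(\,\cdot\,|y_n).$ Then
\begin{equation}\label{eq:restart}
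\lim_{T\to\infty}\frac1T\sum_{n=0}^\infty\E\big[\I\{H_n<T\}\,r_T(y_{n+1})\big]=0.
\end{equation}
\end{theorem}
\begin{proof}
For $H,T\in\N$ set
\[
\psi(y,H,T):=\frac1T\int_\Y r_T(z)P_H(dz|y)=\int_\Y\Big[\frac{k(z)}T\wedge\Big(b+\frac{V(z)}T\Big)\Big]P_H(dz|y).
\]
This quantity is nonincreasing in $T,$ and it does not exceed $b+\Lambda(y)$ when $T\ge H.$ It tends to $0$ as $T\to\infty,$ because the integrand tends to $0$ and is dominated by the integrable function $b+V.$ Hence we can define measurable functions $L_i:\Y\to\N$ by
\[
L_1(y):=1,\qquad L_{i+1}(y):=\min\{T>L_i(y):\ \psi(y,L_i(y),T)\le2^{-i}\}.
\]
Fix $y$ and $T.$ If $L_{i+1}(y)\le T,$ then $\psi(y,L_i(y),T)\le2^{-i}.$ At most one index $i$ satisfies $L_i(y)<T<L_{i+1}(y).$ Therefore
\begin{equation}\label{eq:sum}
\sum_{i=1}^\infty\I\{L_i(y)<T\}\,\psi(y,L_i(y),T)\le1+b+\Lambda(y).
\end{equation}
Let $M_n(y):=\lceil2^n(1+b+\Lambda(y))\rceil,$ and let $p_n(\,\cdot\,|y)$ be the uniform distribution on $\{L_1(y),\ldots,L_{M_n(y)}(y)\}.$ The $n$th summand in \eqref{eq:restart}, divided by $T,$ equals $\E\,\theta_n(y_n,T),$ where
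\[
\theta_n(y,T):=\frac1{M_n(y)}\sum_{i=1}^{M_n(y)}\I\{L_i(y)<T\}\,\psi(y,L_i(y),T).
\]
By \eqref{eq:sum}, $\theta_n(y,T)\le2^{-n}$ for all $y$ and $T.$ For fixed $n$ and $y$ the sum is finite, so $\theta_n(y,T)\to0$ as $T\to\infty.$ Dominated convergence, applied to the expectation and to the sum over $n,$ gives \eqref{eq:restart}.
\end{proof}

The second theorem says that attainment of minima can replace compactness when a monotone limit is interchanged with an infimum. It is a variant of Simons' inequality \cite{Si}, which goes back to James' theorem on weak compactness. The same principle is known for convex risk measures \cite{JST}. We include a proof of the form that we need.

\begin{theorem}\label{th:simons}
Let $\mathcal{A}$ be a nonempty set, $R\in\R_+,$ $c:\mathcal{A}\to\R_+,$ and let functions $g_n:\mathcal{A}\to[0,R]$ increase pointwise to $g.$ Suppose that $c+\sum_{j\ge1}2^{-j}g_{n_j}$ attains its infimum on $\mathcal{A}$ whenever $n_1<n_2<\ldots.$ Then $\inf_{\mathcal{A}}(c+g_n)\uparrow\inf_{\mathcal{A}}(c+g).$
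\end{theorem}
\begin{proof}
Fix $\varepsilon>0,$ and put $S_0:=c$ and $n_0:=0.$ Given $S_j$ and $n_j,$ let $\gamma_j:=\sup_n\inf_{\mathcal{A}}(S_j+2^{-j}g_n),$ which is finite. Choose $n_{j+1}>n_j$ so that
\[
G_j:=S_j+2^{-j}g_{n_{j+1}}\ge\gamma_j-4^{-j}\varepsilon\quad\mbox{on }\mathcal{A},
\]
and put $S_{j+1}:=S_j+2^{-j-1}g_{n_{j+1}}.$ Then $G_{j+1}-G_j=2^{-j-1}(g_{n_{j+2}}-g_{n_{j+1}})\ge0,$ and $G_j$ converges uniformly to $G:=c+\sum_{j\ge1}2^{-j}g_{n_j}.$ For $i\ge j$ we have $G_i\le S_j+2^{-j}g_{n_{i+1}},$ so $\inf_{\mathcal{A}}G_i\le\gamma_j.$ By uniform convergence, $\inf_{\mathcal{A}}G\le\gamma_j$ for every $j.$

Let $a$ minimize $G.$ Then $G_{j+1}(a)-G_j(a)\le G(a)-G_j(a)\le4^{-j}\varepsilon,$ that is, $g_{n_{j+2}}(a)-g_{n_{j+1}}(a)\le2^{1-j}\varepsilon.$ Summing over $j\ge0,$ we obtain
\[
c(a)+g(a)\le G_0(a)+4\varepsilon\le G(a)+4\varepsilon\le\gamma_0+4\varepsilon.
\]
Thus $\inf_{\mathcal{A}}(c+g)\le\gamma_0.$ The opposite inequality holds because $g_n\le g.$
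\end{proof}

\section{MDPs with Measurable Transition Probabilities}\label{s:mdp}
The model $(\X,\A,\{A(x):x\in\X\},c,q)$ is that of \cite{FK}. The state space $\X$ and the action space $\A$ are Borel spaces. The set ${\rm Gr}(A)=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map from $\X$ to $\A.$ The cost $c:{\rm Gr}(A)\to[0,+\infty]$ and the transition probability $q(\,\cdot\,|x,a)$ are Borel. Costs that are bounded below reduce to this case by adding a constant.

Policies may be randomized and history dependent, and they are universally measurable in the sense of \cite{BS}. A policy is Markov if its decision at time $t$ depends only on $(t,x_t),$ and semi-Markov if it depends only on $(t,x_0,x_t).$ Unless it is called randomized, a stationary policy is a universally measurable map $\phi$ with $\phi(x)\in A(x)$ for all $x.$ For a policy $\pi,$ $T\in\N,$ and $\alpha\in[0,1),$ let
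\[
v^\pi_{T,1}(x):=\E^\pi_x\sum_{t=0}^{T-1}c(x_t,a_t),\quad
v^\pi_\alpha(x):=\E^\pi_x\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\quad
w^\pi(x):=\limsup_{T\to\infty}\frac{v^\pi_{T,1}(x)}T.
\]
The infima over all policies are $v_{T,1}(x),$ $v_\alpha(x),$ and $w(x).$ A policy $\pi$ is optimal at $x$ if $w^\pi(x)=w(x),$ and it is optimal if this holds for all $x.$ As in \cite{FK,Sch}, we assume throughout that $w^*:=\inf_xw(x)<+\infty.$ For a universally measurable $f:\X\to[0,+\infty],$ let
\[
\eta_f(x,a):=c(x,a)+\int_\X f(z)q(dz|x,a),\qquad\eta^*_f(x):=\inf_{a\in A(x)}\eta_f(x,a).
\]
For comparison, here is the hypothesis of \cite{FK} that we are going to remove or weaken.

\medskip\noindent\textbf{Assumption ${\rm S}^*$.} For each $x\in\X,$ the sets $\{a\in A(x):c(x,a)\le\lambda\},$ $\lambda\in\R_+,$ are compact, and $a\mapsto\int_\X f(z)q(dz|x,a)$ is continuous on $A(x)$ for every bounded Borel $f.$
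\medskip

A function $f$ is lower semianalytic (l.s.a.) if all the sets $\{f<\lambda\}$ are analytic. Such functions are universally measurable. We use the following known facts.
\begin{itemize}
\item[(F1)] Countable infima and suprema of l.s.a.\ functions are l.s.a. If $f\ge0$ is l.s.a.\ and $\varepsilon>0,$ then there is a stationary policy $\phi$ such that $\eta_f(x,\phi(x))\le\eta^*_f(x)+\varepsilon$ for all $x,$ and $\eta_f(x,\phi(x))=\eta_f^*(x)$ wherever the infimum is attained \cite[Lemma~7.30 and Propositions~7.48, 7.50]{BS}.
\item[(F2)] The function $v_\alpha$ is l.s.a., and $v_\alpha=\eta^*_{\alpha v_\alpha}$ \cite[Corollary~9.4.1 and Proposition~9.8]{BS}.
\item[(F3)] Let $(x_t,a_t),$ $t\ge0,$ be random elements of ${\rm Gr}(A)$ such that $x_0=x$ and the law of $x_{t+1}$ is $\E\,q(\,\cdot\,|x_t,a_t).$ Then there is a Borel randomized Markov policy that, started at $x,$ gives each pair $(x_t,a_t)$ the same law. This is the argument of Derman and Strauch \cite{DS}: use at time $t$ a regular conditional distribution of $a_t$ given $x_t,$ corrected on a null set by a Borel selector. In particular, the values defined above coincide with the values over Borel policies used in \cite{FK}.
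\item[(F4)] If for each $x$ some policy is optimal at $x,$ then there is a randomized semi-Markov optimal policy \cite[Theorem~3.2(ii)]{Yu21}.
\end{itemize}

\subsection{Expected Total Discounted Costs}
Let $m_\alpha:=\inf_xv_\alpha(x)$ and $\ow:=\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha.$ The upper Abel limit of a nonnegative sequence does not exceed its upper Ces\`aro limit. Hence
\begin{equation}\label{eq:abel}
\ow\le\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)\le w(x),\qquad x\in\X.
\end{equation}
In particular, $\ow\le w^*<+\infty.$ Since $v_\alpha$ and $m_\alpha$ are nondecreasing in $\alpha,$ every $m_\alpha$ is finite. Put $u_\alpha:=v_\alpha-m_\alpha.$ Then (F2) becomes
\begin{equation}\label{eq:dcoe}
(1-\alpha)m_\alpha+u_\alpha(x)=\eta^*_{\alpha u_\alpha}(x),\qquad x\in\X.
\end{equation}

\noindent\textbf{Assumption $\uB$.} The function $u:=\liminf_{\alpha\uparrow1}u_\alpha$ is finite on $\X.$

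\smallskip\noindent\textbf{Assumption B.} The function $\sup_{\alpha\in[0,1)}u_\alpha$ is finite on $\X.$
\medskip

Under Assumption~$\uB$ all the functions $v_\alpha$ and $u_\alpha$ are finite, again by monotonicity in $\alpha.$ The functions $U_\beta:=\inf_{\alpha\in(\beta,1)}u_\alpha$ increase to $u$ as $\beta\uparrow1.$ Let $\D$ be the countable subset of $(0,1)$ that consists of the rational numbers and the discontinuity points of $\alpha\mapsto m_\alpha.$

\begin{lemma}\label{lm:disc}
\begin{itemize}
\item[{\rm(i)}] $(1-\alpha)m_\alpha\uparrow\ow$ as $\alpha\uparrow1.$ Consequently, $\eta^*_{\alpha u_\alpha}\le\ow+u_\alpha.$
\item[{\rm(ii)}] $U_\beta=\inf\{u_\alpha:\alpha\in\D,\ \alpha>\beta\}.$ Hence $U_\beta$ and $u$ are l.s.a., and they are Borel if all $v_\alpha$ are Borel.
\item[{\rm(iii)}] If $w(x)\le\ow$ for all $x\in\X,$ then
\begin{equation}\label{eq:value}
w(x)=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)=\ow=w^*,\qquad x\in\X.
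\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\alpha<\beta<1,$ let $\pi$ be a randomized Markov policy, and let $c_t:=\E_x^\pi c(x_t,a_t).$ A shift of $\pi$ is a policy, so $\sum_{t\ge s}\alpha^{t-s}c_t\ge m_\alpha$ for each $s.$ The identity $\beta^t=\alpha^t+(\beta-\alpha)\sum_{s=1}^t\beta^{s-1}\alpha^{t-s}$ gives
\[
v_\beta^\pi(x)\ge m_\alpha+\frac{\beta-\alpha}{1-\beta}\,m_\alpha=\frac{1-\alpha}{1-\beta}\,m_\alpha.
\]
By (F3), $(1-\beta)m_\beta\ge(1-\alpha)m_\alpha.$ The second claim follows from \eqref{eq:dcoe}.

(ii) If $\alpha\in(\beta,1)\setminus\D$ and $\gamma\uparrow\alpha$ along the rationals, then $u_\gamma\le v_\alpha-m_\gamma\to u_\alpha.$ So such $\alpha$ do not affect the infimum.

(iii) Combine \eqref{eq:abel} with $(1-\alpha)v_\alpha(x)\ge(1-\alpha)m_\alpha\to\ow.$
\end{proof}

\subsection{Average Costs: Randomized Optimal Policies}
\noindent\textbf{Assumption D.} There are a Borel function $V:\X\to\R_+$ and a constant $b\in\R_+$ for which one of the following two conditions holds:
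\begin{itemize}
\item[(i)] $c(x,a)+\int_\X V(z)q(dz|x,a)\le V(x)+b$ for all $(x,a)\in{\rm Gr}(A);$
\item[(ii)] $u\le V,$ and $\int_\X V(z)q(dz|x,a)\le V(x)+b\,(1+c(x,a))$ for all $(x,a)\in{\rm Gr}(A).$
\end{itemize}

Every MDP with bounded costs satisfies (i) with $V=0.$ So does every MDP with $c(x,a)\le W(x)$ and $\int_\X W(z)q(dz|x,a)\le\lambda W(x)+d$ for a finite Borel function $W$ and constants $\lambda\in[0,1),$ $d\in\R_+;$ take $V=W/(1-\lambda).$ Condition (ii) permits destabilizing actions. For example, it holds on $\X\subset\R^n$ with $V(x)=K(1+|x|^{p+1}),$ $p\ge0,$ if $u\le V,$ $c(x,a)\ge\delta|x|^p$ for some $\delta>0,$ and the one-step increments have uniformly bounded moments of order $p+1.$

\begin{theorem}\label{th:main}
Let Assumptions~$\uB$ and {\rm D} hold. Then:
\begin{itemize}
\item[{\rm(a)}] equalities \eqref{eq:value} hold;
\item[{\rm(b)}] for each $x\in\X$ there is a Borel randomized Markov policy that is optimal at $x,$ and there is a randomized semi-Markov optimal policy;
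\item[{\rm(c)}] if $c$ is bounded, then $\lim_{T\to\infty}v_{T,1}(x)/T=w^*$ for all $x\in\X.$
\end{itemize}
In particular, for bounded costs {\rm(a)--(c)} follow from Assumption~$\uB$ alone.
\end{theorem}

We first construct policies that are good up to a prescribed time $H.$ They may be arbitrarily bad afterwards. By (F1) and Lemma~\ref{lm:disc}(i), for each $\alpha\in\D$ there is a stationary policy $\phi_\alpha$ with
\begin{equation}\label{eq:phia}
\eta_{\alpha u_\alpha}(x,\phi_\alpha(x))\le\ow+u_\alpha(x)+1-\alpha,\qquad x\in\X.
\end{equation}
Enumerate $\D.$ For $H\in\N$ and $y\in\X,$ let $\alpha_H(y)$ be the first $\alpha\in\D$ such that
\[
\alpha^H>\frac H{H+1}\qquad\mbox{and}\qquad u_\alpha(y)<u(y)+1.
\]
It exists by Lemma~\ref{lm:disc}(ii), because $U_\beta(y)\le u(y)<+\infty$ for all $\beta.$ The map $\alpha_H$ is universally measurable.

\begin{lemma}\label{lm:period}
Let Assumptions~$\uB$ and {\rm D} hold. Put $k:=2u+\ow+4$ and $b':=b+\ow+4.$ Let $y\in\X,$ $H\in\N,$ and $\phi=\phi_{\alpha_H(y)}.$ Then
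\begin{align}
v^\phi_{\ell,1}(y)&\le\ell\,\ow+\big[k(y)\wedge(b'\ell+2V(y))\big],\qquad\ell=1,\ldots,H,\label{eq:p1}\\
\E^\phi_yV(x_H)&\le V(y)+b\,k(y)+b\,(1+\ow)H.\label{eq:p2}
\end{align}
\end{lemma}
\begin{proof}
Let $\alpha=\alpha_H(y).$ Iterating \eqref{eq:phia} and using $u_\alpha\ge0,$ we get
\[
\E_y^\phi\sum_{t=0}^{\ell-1}\alpha^tc(x_t,a_t)\le u_\alpha(y)+\ell\,\ow+1.
\]
For $\ell\le H,$ the choice of $\alpha$ now gives
\begin{equation}\label{eq:p3}
v^\phi_{\ell,1}(y)\le\Big(1+\frac1H\Big)\big(u(y)+2+\ell\,\ow\big)\le\ell\,\ow+k(y).
\end{equation}
Under D(i) we also have $v^\phi_{\ell,1}(y)\le V(y)+b\ell.$ Under D(ii) we have $k(y)\le b'\ell+2V(y).$ In both cases \eqref{eq:p1} follows. Also, in both cases $\int_\X V(z)q(dz|x,a)\le V(x)+b\,(1+c(x,a)).$ Thus $\E_y^\phi V(x_H)\le V(y)+bH+b\,v^\phi_{H,1}(y),$ and \eqref{eq:p3} implies \eqref{eq:p2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
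Let $\Y$ be $\X$ with its universal $\sigma$-algebra. Let $P_H(\,\cdot\,|y)$ be the law of $x_H$ under the policy $\phi_{\alpha_H(y)}$ started at $y.$ Since $\D$ is countable, $P_H$ is a transition probability on $\Y$ by \cite[Proposition~7.46]{BS}. In view of \eqref{eq:p2}, Theorem~\ref{th:restart} applies to the function $k$ from Lemma~\ref{lm:period}, with $b'$ and $2V$ in place of $b$ and $V.$ Let $p_0,p_1,\ldots$ be the transition probabilities it provides, and let $r_T=k\wedge(b'T+2V).$

Fix $x_0=x$ and control the system in periods $n=0,1,\ldots.$ Period $n$ begins at time $s_n$ in the state $y_n:=x_{s_n},$ where $s_0=0.$ At this time draw $H_n$ from $p_n(\,\cdot\,|y_n).$ Then use the stationary policy $\phi_{\alpha_{H_n}(y_n)}$ for $H_n$ steps, and put $s_{n+1}:=s_n+H_n.$ The Ionescu Tulcea theorem defines this process, and the sequence $(y_n,H_n)$ has the law described in Theorem~\ref{th:restart}.

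Fix $T.$ On the event $\{s_n<T\},$ exactly $\ell_n:=H_n\wedge(T-s_n)$ steps of period $n$ precede time $T.$ This number is known as soon as $H_n$ is drawn. By \eqref{eq:p1}, the conditional expected cost of these steps, given $H_n$ and everything that precedes it, is at most $\ell_n\ow+r_T(y_n).$ The numbers $\ell_n$ with $s_n<T$ add up to $T,$ and $s_{n+1}<T$ implies $H_n<T.$ Therefore
\[
\E\sum_{t=0}^{T-1}c(x_t,a_t)\le T\,\ow+k(x)+\sum_{n=0}^\infty\E\big[\I\{H_n<T\}\,r_T(y_{n+1})\big].
\]
By \eqref{eq:restart}, the right-hand side is $T\,\ow+o(T).$ So (F3) provides a Borel randomized Markov policy $\pi$ with $w^\pi(x)\le\ow.$ Since $x$ is arbitrary, Lemma~\ref{lm:disc}(iii) gives (a) and shows that $\pi$ is optimal at $x.$ Fact (F4) completes the proof of (b).

If $c$ is bounded, then so is each $u_\alpha.$ By \eqref{eq:dcoe}, $(1-\alpha)m_\alpha+u_\alpha(x)\le\eta_{u_\alpha}(x,a)$ on ${\rm Gr}(A).$ Iterating this inequality under an arbitrary policy gives $v_{T,1}(x)\ge T(1-\alpha)m_\alpha-\sup_zu_\alpha(z).$ Divide by $T,$ let $T\to\infty,$ and then let $\alpha\uparrow1.$ This yields $\liminf_Tv_{T,1}(x)/T\ge\ow.$ Since $\limsup_Tv_{T,1}(x)/T\le w(x)=\ow,$ statement (c) follows.
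\end{proof}

The proof uses the drift inequalities of Assumption~D only for the actions $a=\phi_\alpha(x),$ $\alpha\in\D.$

\subsection{Average Costs: Nonrandomized Optimal Policies}
The next two assumptions, like Assumption~${\rm S}^*,$ are imposed on each state separately.

\medskip\noindent\textbf{Assumption O.} For each $x\in\X$ and each Borel function $f:\X\to\R_+,$ there is an action $a\in A(x)$ with $\eta_f(x,a)=\lim_{N\to\infty}\eta^*_{f\wedge N}(x).$

\smallskip\noindent\textbf{Assumption U.} For each $x\in\X$ and $\lambda\in\R_+,$ the measures $q(\,\cdot\,|x,a)$ with $c(x,a)\le\lambda$ are uniformly countably additive. That is, for Borel sets $E_n\downarrow\emptyset,$ the convergence $q(E_n|x,a)\to0$ is uniform in such $a.$
\medskip

For bounded $f,$ Assumption~O says only that the one-step problem with terminal cost $f$ has an optimal action. For unbounded $f,$ it also asks that the value of this problem be the limit of the values of its truncations.

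Lemma~\ref{lm:limit} below shows that ${\rm S}^*\Rightarrow{\rm O}\Rightarrow{\rm U}.$ So Assumption~O retains a form of relative compactness, and Theorem~\ref{th:converse} shows that this is unavoidable. The first implication is strict. Indeed, let $\X=\{0,1\},$ $A(x)=(0,1),$ $q(\{1\}|x,a)=a,$ and $c(x,a)=x+a\ln(2a)+(1-a)\ln(2-2a).$ The derivative of $\eta_f(x,\cdot)$ tends to $-\infty$ at $0$ and to $+\infty$ at $1,$ so Assumption~O holds. Assumption~${\rm S}^*$ fails for every metric on the action set: since $c$ is bounded, it would make the interval $(0,1)$ a continuous image of a compact set.

\begin{theorem}\label{th:stat}
Let Assumptions~$\uB$ and {\rm O} hold. Then:
\begin{itemize}
\item[{\rm(a)}] there is a stationary policy $\phi$ such that $\phi(x)$ minimizes $\eta_u(x,\cdot)$ and
\begin{equation}\label{eq:acoi}
\ow+u(x)\ge\eta_u(x,\phi(x)),\qquad x\in\X;
\end{equation}
\item[{\rm(b)}] every stationary policy satisfying \eqref{eq:acoi} is optimal, and \eqref{eq:value} holds;
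\item[{\rm(c)}] if, for every Borel $f:\X\to\R_+,$ some Borel stationary policy attains $\eta_f^*(x)$ at all $x,$ then $u$ is Borel, and $\phi$ in {\rm(a)} can be chosen Borel.
\end{itemize}
\end{theorem}

Under Assumption~${\rm S}^*,$ the hypothesis of (c) holds by \cite[Lemma~3.2(v)]{FK}. Thus Theorem~\ref{th:stat} contains \cite[Theorem~3.3]{FK}, apart from the compactness of the sets of actions described there, which is immediate when $\eta_u(x,\cdot)$ is inf-compact.

\begin{theorem}\label{th:markov}
Let $c$ be bounded, and let Assumptions~$\uB$ and {\rm U} hold. Then there is a nonrandomized Markov optimal policy.
\end{theorem}

In contrast to \cite{Yu20}, Theorem~\ref{th:markov} places no integrability condition on $u,$ and it does not assert the optimality inequality. Assumption~U holds, for example, if $x_{t+1}=F(x_t,a_t)+\xi_t$ in $\R^n,$ where $F$ is Borel, $F(x,\cdot)$ is bounded for each $x,$ and the i.i.d.\ noise has a density. The reason is that the translates of a density by a bounded set of vectors are relatively compact in $L^1.$

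Both theorems rest on the following lemma.

\begin{lemma}\label{lm:limit}
Let $f_n:\X\to\R_+$ be universally measurable functions that increase to a finite function $f,$ and let $x\in\X.$
\begin{itemize}
\item[{\rm(i)}] Assumption~${\rm S}^*$ implies Assumption~{\rm O}, and Assumption~{\rm O} implies Assumption~{\rm U}.
\item[{\rm(ii)}] Under Assumption~{\rm U}, $\eta^*_{f\wedge N}(x)\le\lim_n\eta^*_{f_n}(x)$ for every $N\in\N.$
\item[{\rm(iii)}] Under Assumption~{\rm O}, there is $a\in A(x)$ with $\eta_f(x,a)=\eta_f^*(x)=\lim_n\eta^*_{f_n}(x).$
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $\mathcal{A}:=\{a\in A(x):c(x,a)<+\infty\}$ is nonempty, since otherwise all the claims are trivial at $x.$

(i) Let Assumption~${\rm S}^*$ hold, let $h:\X\to\R_+$ be Borel, and let $L:=\lim_N\eta^*_{h\wedge N}(x).$ Every action satisfies $\eta_h(x,a)\ge L,$ so we may assume $L<+\infty.$ The function $\eta_{h\wedge N}(x,\cdot)$ is inf-compact. Hence the sets $\{a:\eta_{h\wedge N}(x,a)\le L\}$ are nonempty, compact, and decreasing in $N.$ By monotone convergence, a point $a$ of their intersection satisfies $\eta_h(x,a)=L.$

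Now let Assumption~O hold, let $E_n\downarrow\emptyset$ be Borel sets, and let $R>0.$ The functions $g_n(a):=R\,(1-q(E_n|x,a))$ increase to $R.$ For $n_1<n_2<\ldots$ we have $c(x,\cdot)+\sum_j2^{-j}g_{n_j}=\eta_h(x,\cdot),$ where $h=R\sum_j2^{-j}\I_{\X\setminus E_{n_j}}$ is bounded and Borel. So this function attains its infimum on $\mathcal{A}.$ By Theorem~\ref{th:simons}, the numbers $e_n:=\inf_{\mathcal{A}}(c(x,\cdot)+g_n)$ have a limit that is at least $R.$ If $c(x,a)\le\lambda,$ then $R\,q(E_n|x,a)\le\lambda+R-e_n.$ Hence
\[
\limsup_{n\to\infty}\ \sup\{q(E_n|x,a):c(x,a)\le\lambda\}\le\lambda/R.
\]
Since $R$ is arbitrary, Assumption~U holds.

(ii) The members of a uniformly countably additive family of probability measures are absolutely continuous with respect to one finite measure \cite[Theorems~IV.9.1, IV.9.2]{DuS}. Applying this for $\lambda=1,2,\ldots,$ we obtain a probability measure $\nu$ with $q(\,\cdot\,|x,a)\ll\nu$ for all $a\in\mathcal{A}.$ Setting $f$ and all $f_n$ equal to zero on a suitable Borel $\nu$-null set makes them Borel. It does not change $\eta_{f_n}(x,\cdot),$ $\eta_{f\wedge N}(x,\cdot),$ or $\eta_f(x,\cdot).$ So in (ii) and (iii) we may assume that these functions are Borel.

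Suppose that $L:=\lim_n\eta^*_{f_n}(x)$ is finite, and let $\varepsilon>0.$ Choose $a_n$ with $\eta_{f_n}(x,a_n)\le L+\varepsilon.$ Then $c(x,a_n)\le L+\varepsilon.$ The sets $E_n:=\{f_n<(f\wedge N)-\varepsilon\}$ decrease to $\emptyset,$ and $f\wedge N\le f_n+\varepsilon+N\I_{E_n}.$ Therefore
\[
\eta^*_{f\wedge N}(x)\le L+2\varepsilon+Nq(E_n|x,a_n)\to L+2\varepsilon\quad\mbox{as }n\to\infty.
\]

(iii) By (i) and (ii), the action provided by Assumption~O satisfies $\eta_f(x,a)\le\lim_n\eta^*_{f_n}(x)\le\eta_f^*(x).$
\end{proof}

In the next two proofs, fix $\beta_n\uparrow1$ and put $f_n:=\beta_nU_{\beta_n},$ so that $f_n\uparrow u.$ For $\alpha>\beta_n$ we have $f_n\le\alpha u_\alpha,$ and Lemma~\ref{lm:disc}(i) gives $\eta^*_{f_n}\le\ow+u_\alpha.$ Taking the infimum over these $\alpha,$ we obtain
\begin{equation}\label{eq:fn}
\eta^*_{f_n}\le\ow+u,\qquad n\in\N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:stat}]
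By Lemma~\ref{lm:limit}(iii) and \eqref{eq:fn}, the infimum $\eta_u^*(x)$ is attained at each $x$ and does not exceed $\ow+u(x).$ Since $u$ is l.s.a., (F1) gives (a). Iterating \eqref{eq:acoi} yields $v^\phi_{T,1}\le T\,\ow+u.$ Hence $w^\phi\le\ow,$ and (b) follows from Lemma~\ref{lm:disc}(iii).

Under the hypothesis of (c), $\eta^*_f$ is Borel for every Borel $f:\X\to\R_+.$ Fix $\alpha,$ and put $h_0:=0$ and $h_{t+1}:=\eta^*_{\alpha h_t}.$ By (F2) and induction, these functions are Borel and increase to a function $h\le v_\alpha<+\infty.$ By Lemma~\ref{lm:limit}(iii), $h=\eta^*_{\alpha h}.$ A stationary policy $\varphi$ that attains this infimum satisfies $v_\alpha^\varphi\le h.$ So $v_\alpha=h$ is Borel. By Lemma~\ref{lm:disc}(ii), $u$ is Borel, and the hypothesis of (c) with $f=u$ gives the required policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:markov}]
Let $c\le C.$ By Lemma~\ref{lm:limit}(ii) and \eqref{eq:fn}, $\eta^*_{u\wedge N}\le\ow+u$ for all $N\in\N.$ Put $N_t(x):=\lceil2^t(u(x)+\ow+1)\rceil.$ Applying (F1) to each of the countably many functions $u\wedge N,$ we get a nonrandomized Markov policy $\pi=(\varphi_0,\varphi_1,\ldots)$ with
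\begin{equation}\label{eq:mk}
\eta_{u\wedge N_t(x)}(x,\varphi_t(x))\le\ow+u(x)+2^{-t},\qquad x\in\X,\ t\ge0.
\end{equation}
Fix an initial state $x$ and $s\in\N.$ Let $\sigma$ be the first $t\ge s$ with $u(x_{t+1})>N_t(x_t).$ By \eqref{eq:mk} and Markov's inequality, the probability that $\sigma$ is finite is at most $\sum_{t\ge s}2^{-t}=2^{1-s}.$ For $t\ge s,$ inequality \eqref{eq:mk} also gives
\[
\E^\pi_x\big[c(x_t,a_t)\I\{\sigma\ge t\}+u(x_{t+1})\I\{\sigma\ge t+1\}\,\big|\,x_0,\ldots,x_t\big]\le u(x_t)\I\{\sigma\ge t\}+\ow+2^{-t}.
\]
Thus the conditional expectation of $\sum_{t=s}^{T-1}c(x_t,a_t)\I\{\sigma\ge t\}$ given $x_s$ is at most $T\,\ow+u(x_s)+2.$ It is also at most $CT.$ Consequently,
\[
\frac{v^\pi_{T,1}(x)}T\le\frac{Cs}T+\ow+\E_x^\pi\Big[\frac{u(x_s)+2}T\wedge C\Big]+2^{1-s}C.
\]
Letting $T\to\infty$ and then $s\to\infty,$ we obtain $w^\pi(x)\le\ow.$ By \eqref{eq:abel}, $\pi$ is optimal.
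\end{proof}

\section{Examples Showing that Randomization and Assumptions D and O Are Needed}\label{s:ex}
In the first two examples the transitions are deterministic, and a choice is made only at the state $0,$ where $A(0)=\N.$ Action $n$ starts a route of length $d(n)$ that visits $0,(n,1),\ldots,(n,d(n)-1)$ in this order and then returns to $0.$ The state space consists of all these states. The step made at $0$ is the first step of the route.

\begin{example}\label{ex:1}
{\rm Let $d(n)=2n.$ The first $n$ steps of route $n$ cost $0,$ and each of the last $n$ steps costs $1.$}
\end{example}

\begin{example}\label{ex:2}
{\rm Let $d(n)=n.$ The last step of route $n$ costs $n^3,$ and its other steps cost $0.$}
\end{example}

\begin{proposition}\label{pr:ex}
Both examples satisfy Assumption~{\rm B}, and $\ow=0.$
\begin{itemize}
\item[{\rm(a)}] In Example~\ref{ex:1}, $w\equiv0$ and an optimal policy exists. However, $w^\pi(0)=1/2$ for every nonrandomized policy $\pi,$ and no function $h:\X\to\R$ satisfies $\ow+h\ge\eta^*_h.$
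\item[{\rm(b)}] In Example~\ref{ex:2}, $w\equiv1.$ So \eqref{eq:value} can fail without Assumption~{\rm D}.
\end{itemize}
\end{proposition}
\begin{proof}
In both examples, the discounted cost of always choosing $n,$ starting from $0,$ tends to $0$ as $n\to\infty.$ So $m_\alpha=v_\alpha(0)=0,$ and $u_\alpha(n,j)$ is at most the total cost of route $n.$

(a) The first claim is Theorem~\ref{th:main}. Under a nonrandomized policy started at $0,$ the trajectory is deterministic. Its cost never exceeds half of the elapsed time, and equals half of it at each return to $0.$ Thus $w^\pi(0)=1/2.$ A solution $h$ would satisfy $h(n,1)\ge n+h(0)$ for all $n,$ and therefore $h(0)\ge\inf_nh(n,1)\ge1+h(0),$ which is impossible.

(b) Every state leads to $0$ in a fixed number of steps, so it suffices to find $w(0).$ Always choosing $n=1$ gives $w(0)\le1.$ Let $w^\pi(0)<+\infty,$ so that $v^\pi_{T,1}(0)\le CT$ for some $C$ and all $T.$ Let $p_{n,T}$ be the probability that the $T$th step belongs to route $n.$ On this event the amount $n^3$ is paid within the first $T+n$ steps. Hence $n^3p_{n,T}\le C(T+n).$ For $\varepsilon\in(0,1),$
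\[
\sum_{n>\varepsilon T}p_{n,T}\le C\Big(1+\frac1\varepsilon\Big)\sum_{n>\varepsilon T}\frac1{n^2}\to0\quad\mbox{as }T\to\infty.
\]
So, with probability tending to $1,$ the routes completed within $T$ steps have total length at least $(1-\varepsilon)T.$ The cost of a route is at least its length. Thus $w^\pi(0)\ge1-\varepsilon.$
\end{proof}

We finish with the converse to Theorem~\ref{th:stat}. A \emph{one-step problem} consists of nonempty Borel spaces $A_0$ and $\Y,$ a Borel cost $c_0:A_0\to[0,+\infty],$ and a Borel transition probability $q_0$ from $A_0$ to $\Y.$ A \emph{completion} of it is an MDP with $w^*<+\infty$ and $\X=\Y\cup\{o\},$ where $o\notin\Y,$ such that the data at $o$ are $(A_0,c_0,q_0)$ and every other state has one action. By monotone convergence, the requirement of Assumption~O is met at every state with one action. Whether it is met at $o$ depends only on the one-step problem. When it is, we say that this problem satisfies Assumption~O.

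\begin{theorem}\label{th:converse}
For a one-step problem the following statements are equivalent:
\begin{itemize}
\item[{\rm(i)}] it satisfies Assumption~{\rm O};
\item[{\rm(ii)}] every completion satisfying Assumption~$\uB$ has a stationary optimal policy;
\item[{\rm(iii)}] every completion satisfying Assumption~{\rm B} has a randomized stationary optimal policy.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{th:stat} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails. Then there is a Borel function $f:\Y\to\R_+$ such that
\begin{equation}\label{eq:fail}
\eta_f(o,a)>L:=\lim_{N\to\infty}\eta^*_{f\wedge N}(o)\qquad\mbox{for all }a\in A_0.
\end{equation}
In particular, $L<+\infty.$ Put $\rho:=L+1.$ Let each state $y\in\Y$ have the cost $\rho+1,$ move to $o$ with probability $1/(1+f(y)),$ and stay at $y$ otherwise. The number $\tau$ of steps spent at $y$ has mean $1+f(y).$

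The Borel set $A_1:=\{a\in A_0:c_0(a)\le\rho\}$ is nonempty. Restricting the actions at $o$ to $A_1$ does not change the numbers $\eta^*_{f\wedge N}(o),$ which are at most $L.$ The restricted model has bounded costs, so $w^*<+\infty$ in both models. In either model, $\kappa:=(1-\alpha)v_\alpha(o)\le\rho+1,$ and
\[
v_\alpha(y)-v_\alpha(o)=(\rho+1-\kappa)\,\E_y\sum_{t=0}^{\tau-1}\alpha^t,\qquad y\in\Y.
\]
Hence $m_\alpha=v_\alpha(o)$ and $u_\alpha(y)\le(\rho+1)(1+f(y)).$ So both models satisfy Assumption~B.

Suppose that $\kappa>\rho.$ Then $u_\alpha\le1+(f\wedge N)$ on $\Y$ for $N\ge1/(1-\alpha),$ and \eqref{eq:dcoe} at $o$ gives $\kappa\le1+L=\rho,$ a contradiction. Thus $\ow\le\rho$ in both models. By Theorem~\ref{th:main}, $w(o)\le\rho$ in the restricted model, and therefore also in the full one.

Now consider a randomized stationary policy $\pi$ in the full model. Let $\bar c$ and $\bar f$ be the means of $c_0(a)$ and $\int_\Y f(y)q_0(dy|a)$ under its distribution of actions at $o.$ By \eqref{eq:fail}, $\bar c+\bar f>L.$ If $\bar c=+\infty,$ then $w^\pi(o)=+\infty.$ If $\bar f=+\infty,$ then the expected number of visits to $o$ in $T$ steps, divided by $T,$ tends to $0,$ and $w^\pi(o)\ge\rho+1.$ If both means are finite, then the renewal reward theorem gives
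\[
w^\pi(o)=\frac{\bar c+(\rho+1)(1+\bar f)}{2+\bar f}=\rho+\frac{\bar c+\bar f-L}{2+\bar f}>\rho.
\]
In every case $w^\pi(o)>w(o),$ so (iii) fails.
\end{proof}

Theorem~\ref{th:converse} concerns conditions imposed on each state separately. It does not apply to conditions that link different states, such as the weak continuity assumption of \cite{FKZ}.

\end{document}
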